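\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tO}{\widetilde O}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lo}{\underline}
\newcommand{\hi}{\overline}

\title{Bounded Regret, Nearly Linear in the Dimension,\\
for Linear-Threshold Diffusion with Negative Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
In each round an agent seeds $K$ of $n$ users and observes who turns positive or negative, and when. Diffusion follows the negativity-aware linear threshold model of Yang, Wang and Truong, with unknown parameters in a known space of dimension $D$. Those authors bounded the cumulative $(1-1/e-\epsilon)$-scaled regret over $T$ rounds by an arbitrarily small power of $T$, assuming stability and feature diversity.
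\textbf{Methodology/results:}
We remove both assumptions and the dependence on $T$. A polynomial-time algorithm has scaled regret $\tO(nDK^3/\epsilon^2)$ at every horizon, on every directed graph. For fixed $K$ and small fixed $\epsilon$, this is optimal up to powers of $\log n$. The main tool evaluates any polynomial-size list of seed sets to within $hn$ from $\tO(D/h^2)$ cascades. It also determines the minimax regret against the exact optimum at all horizons, up to logarithms, for fixed $K$.
\textbf{Managerial implications:}
The worst-case cost per user of learning to seed as well as the greedy guarantee is paid only once. Up to logarithms, it is proportional to the number of parameters and independent of the size of the network.
\end{abstract}

\section{Introduction}
A firm that promotes a product by word of mouth rarely knows how strongly its customers influence one another, or which of them will object to its message. It finds out by running campaigns, and each poorly seeded campaign is costly. Describing users and relationships by a few features ought to make this cost small even on a very large network.

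\textbf{Problem of interest.}
Yang et al.\ (2019) formalized this setting with the negativity-aware linear threshold (LT-N) model, linear features and node-level feedback. For any fixed integer $q\ge1$, their Theorems 2 and 3 give cumulative scaled regret $O(T^{1/(q+1)})$ for the classical linear threshold (LT) model and for LT-N. Their bounds contain a term of order at least $f^*(d/(\lambda_{\min}\epsilon_\theta^2))^{q+1}$. Here $f^*$ is the optimal spread, $d$ is the edge feature dimension, $\lambda_{\min}$ measures feature diversity, and $\epsilon_\theta$ is a stability radius. The last two quantities can be arbitrarily small. We ask what learning costs when only the linear parameterization is assumed.

\textbf{Overview of results.}
Let $D$ be the dimension of the parameter space. It is at most $d$ for LT, and at most $d(d'+1)$ for LT-N with $d'$ node features. In the \textbf{first part} we prove three upper bounds.
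\begin{itemize}
\item Any polynomial-size list of seed sets can be evaluated to within $hn$ in $\tO(D/h^2)$ rounds (Theorem~\ref{thm:eval}).
\item A polynomial-time algorithm has $(1-1/e-\epsilon)$-scaled regret $\tO(nDK^3/\epsilon^2)$ for all $T$ simultaneously. At the ratio $1-1/e$ itself the bound is $\tO(nDK^5)$. This is our main result (Theorem~\ref{thm:main}).
\item The regret against the exact optimum can be held to $\tO(K\sqrt{Dnf^*T})$ with no additive term, in polynomial time for fixed $K$ (Proposition~\ref{prop:exact}).
\end{itemize}
In the \textbf{second part} we prove matching lower bounds for fixed $K$ (Theorem~\ref{thm:lower}). For LT with $16K<d\le n/(32K)$, the minimax $(1-1/e)$-scaled regret, maximized over horizons, is thus $\widetilde\Theta(nd)$. The minimax exact regret is $\widetilde\Theta(n\min\{T,\sqrt{dT}\})$. The powers of the logarithms are large, and we have not tried to reduce them.

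Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} recalls the model. Section~\ref{sec:learn} presents the algorithms and their guarantees, and Section~\ref{sec:lower} the lower bounds. The longer proofs are in the appendix.

\section{Literature Review}\label{sec:lit}
Kempe et al.\ (2003) showed that the spread is monotone submodular in the LT and independent cascade (IC) models, so that the greedy analysis of Nemhauser et al.\ (1978) applies.

\subsection{Negativity-Aware Diffusion Models}
Chen et al.\ (2011) added negative opinions to IC through one quality factor shared by all users. The LT-N model of Yang et al.\ (2019) lets attitudes vary across users and retains submodularity. We know of no later regret bound specific to LT-N.

\subsection{Online Learning for Influence Maximization}
Wen et al.\ (2017) used linear edge features for IC with edge-level feedback. For LT with node-level feedback, the strongest bound we know is due to Li et al.\ (2020). It is $\tO(n^{9/2}\sqrt T)$, as tabulated by Zhang et al.\ (2022), and requires an oracle that optimizes over seeds and weights jointly. With a standard oracle, Li et al.\ obtain rates $T^{2/3}$ and $\Delta^{-2}\log T$, where $\Delta$ is a gap, again with factors polynomial in the graph size.

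Generic submodular bandit algorithms also apply. If the explore-then-commit greedy method of Nie et al.\ (2022) is run at a fixed accuracy, the slack in the approximation ratio makes its scaled regret bounded. Zhou et al.\ (2024) exploit such slack explicitly in an unconstrained problem. We use the same outer scheme. However, the generic method tries every node, so its bound is at least of order $nf^*$, which can be $n^2$. Our contribution is to reduce this to the optimal order $nD$.

\textbf{Offline learning.}
Kagan et al.\ (2024) analyze maximum likelihood for threshold models whose weights stay away from the boundary of the feasible set. In related models, confidence methods commonly need a number of samples quadratic in the dimension. Examples are the burn-in for logistic regression in Jun et al.\ (2021) and reward-free exploration of linear mixture Markov decision processes in Zhang et al.\ (2023). A quadratic burn-in would dominate a bounded regret, so we must avoid it.

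\textbf{Borrowed techniques.}
Uniform sampling followed by halving is adapted from Cohen et al.\ (2015). Our variance updates resemble the Lewis weight iteration of Cohen and Peng (2015), and our truncations resemble the outlier removal of Dunagan and Vempala (2004). Clearing a denominator to obtain linear moment equations is familiar from spectral ranking (Negahban et al.\ 2017). The dyadic blocks come from the classical Rademacher--Menshov argument. Linear stochastic approximation, median amplification and phased elimination are standard.

\section{Negativity-Aware Diffusion Model}\label{sec:model}
The network is a known directed graph $(\mathcal V,\mathcal E)$ on $n\ge2$ nodes, possibly with cycles. The edge weights $w(u,v)\ge0$ entering each node sum to at most one. Write $w(U,v)=\sum_{u\in U}w(u,v)$. Each node has autonomy factors $q^+(v),q^-(v)\ge0$ with sum at most one.

Seeds are positive at step $0$. Every other node $v$ draws an independent uniform threshold in $[0,1]$. It becomes active one step after the weight of its active in-neighbors reaches that threshold. Let $U^+$ and $U^-$ be the in-neighbors that turned positive and negative in the preceding step. On activation, $v$ turns positive with probability
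\[
q^+(v)+\bigl(1-q^+(v)-q^-(v)\bigr)\frac{w(U^+,v)}{w(U^+\cup U^-,v)},
\]
and negative otherwise. The case $q^\pm=0$ is the LT model.

Equivalently, let $U$ be the in-neighbors that were active before the preceding step. Given the past, inactive nodes act independently, and $v$ turns positive or negative with probabilities $a^\pm/(1-w(U,v))$, where
\begin{equation}\label{eq:apm}
\begin{aligned}
a^+&=(1-q^-(v))\,w(U^+,v)+q^+(v)\,w(U^-,v),\\
a^-&=q^-(v)\,w(U^+,v)+(1-q^+(v))\,w(U^-,v).
\end{aligned}
\end{equation}

\subsection{Influence Maximization}
Let $f(S)$ be the expected final number of positive nodes for the seed set $S$. For $1\le K\le n$, let $f^*=\max_{|S|\le K}f(S)\in[1,n]$. The function $f$ is monotone submodular (Yang et al.\ 2019, Theorem~1). The greedy approximation ratio is
\[
\alpha_K=1-(1-1/K)^K\ \ge\ 1-1/e+1/(6K).
\]

\section{Learning From Node-Level Feedback}\label{sec:learn}
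In round $t$ the agent chooses $S_t$ with $|S_t|\le K$. She then observes the activation time and sign of every node in an independent cascade.

\subsection{Technical Assumptions}
We make a single assumption.

\begin{assumption}[Linear parameterization]\label{as:lin}
The vector $\bigl(w(u,v),\,w(u,v)q^+(v),\,w(u,v)q^-(v)\bigr)_{(u,v)\in\mathcal E}$ lies in a known linear subspace of dimension $D\ge1$.
\end{assumption}

Yang et al.\ assume $w(e)=x(e)^\top\theta^*$ and $q^\pm(v)=x_\pm(v)^\top\beta^*$, with $\theta^*\in\R^d$ and $\beta^*\in\R^{d'}$. The vector above is then a linear image of $(\theta^*,\theta^*\beta^{*\top})$, so $D\le d(d'+1)$. If the autonomy factors are known, as in LT, then $D\le d$. In all cases $D\le3n^2$.

Let $\nu^*\in\R^D$ be the coordinates of this vector in an orthonormal basis of the subspace, so $\|\nu^*\|^2\le2n$. A \emph{form} is an affine function $a:\R^D\to\R$. We write $\dot a$ for its gradient and $a^*=a(\nu^*)$ for its true value. The expressions in \eqref{eq:apm} and $1-w(U,v)$ are forms that the agent can read off the feedback.

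\subsection{Performance Metrics}
We use the cumulative version of the scaled regret of Yang et al.,
\[
R^\alpha(T)=\sum_{t=1}^T\E\bigl[f^*-f(S_t)/\alpha\bigr].
\]
It increases with $\alpha$, so a bound at $1-1/e-\epsilon$ also covers their scaling by an oracle's success probability. Running time counts arithmetic operations on real numbers.

\subsection{Algorithms}
The core procedure evaluates a list $\cS$ of seed sets, given $h,\delta\in(0,1/2]$. It faces two obstacles. First, an error of $1/n$ per edge can change the spread along a path by a constant factor, so small probabilities must be estimated on their own scale. Second, activation probabilities are ratios whose denominators are unknown and may be tiny. We clear the denominators and learn them one scale at a time.

For a large absolute constant $C_0$, set
\[
L=\Bigl\lceil C_0\log_2\frac{n}{h\delta}\Bigr\rceil,\qquad
\eta=L^{-7},\qquad N=\lceil L^{29}D/h^2\rceil .
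\]
Let $\kappa$ be the least odd integer that is at least $24L+\log_2|\cS|$.

\paragraph{Trials.}
We rewrite a cascade as a sequence of binary trials. In each step, visit the inactive nodes with $U^+\cup U^-\ne\emptyset$ in a fixed order. For each such node list the $2(L+1)$ forms
\[
a^+/2,\ a^+/4,\ \dots,\ a^+/2^L,\ a^+/2^L,\qquad
a^-/2,\ a^-/4,\ \dots,\ a^-/2^L,\ a^-/2^L .
\]
If the node turns positive in this step, mark one form of the first group, with probability equal to its coefficient. If it turns negative, do the same in the second group. Read the list up to and including the mark, or to the end if there is none. Each form read is a \emph{trial}, with outcome $1$ if it is marked and $0$ otherwise.

The trials of one node over all steps make up its \emph{chain}. Denote their forms by $a_1,\dots,a_m$ and their outcomes by $Y_1,\dots,Y_m$, and put $b_j=1-\sum_{i<j}a_i$. Only $Y_m$ can be nonzero. The seed set and the earlier trials of the cascade determine $a_j$ and $b_j$. Conditionally on them,
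\[
Y_j\sim\mathrm{Bernoulli}(p_j),\qquad p_j=a_j^*/b_j^* .
\]

\paragraph{Interval rules.}
A \emph{rule} assigns to each form $a$ an interval $[\lo a,\hi a]\subseteq[0,1]$, of width $\omega(a)$. It \emph{covers} $a$ if this interval contains $a^*$. Given a rule, we classify the trials of a chain as follows.
\begin{itemize}
\item Trial $j$ is \emph{anchored} if $\lo b_j\ge2^{1-L}$ and $\omega(b_j)\le\eta\lo b_j$. In that case put $\hat p_j=\lo a_j/\hi b_j$.
\item The \emph{head} is the longest initial segment $1,\dots,m_0$ of anchored trials with $\sum_{j\le m_0}\omega(a_j)/\lo b_j\le\eta$. The other trials are the \emph{tail}. Put $s=\hi b_{m_0}$, or $s=1$ if the head is empty.
\item The set $\cJ$ consists of the head and the anchored tail trials with $\lo b_j\ge s/8$.
\end{itemize}

\paragraph{Moment equations.}
For $j\in\cJ$ define
\[
r_j=\dot a_j-\hat p_j\dot b_j,\qquad
\sigma_j=\lo a_j+\omega(a_j)/\eta+2^{-2L},\qquad
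z_j'=\frac{r_j}{\sigma_j\lo b_j},
\]
and put $z_j'=0$ otherwise. For each $\ell=0,\dots,L-1$, cut the tail from its start into consecutive \emph{blocks} of $2^\ell$ trials. The last block may be incomplete. Let $u_{j,\ell}=\dot a_j+2\sum_i\dot a_i$, where $i$ runs over the trials before $j$ in its level-$\ell$ block. Put $z_j''=0$ on the head, and on the tail put
\[
z_j''=\frac{u_j}{L^4s^2},\qquad
u_j=\sum_{\ell=0}^{L-1}u_{j,\ell}-6L^2(2\dot b_j-\dot a_j).
\]
With $z_j=z_j'+z_j''$ and $\dot a_I=\sum_{j\in I}\dot a_j$, define
\begin{equation}\label{eq:gX}
g(\nu)=\sum_jz_j\bigl(a_j(\nu)-Y_jb_j(\nu)\bigr),\qquad
X=\sum_{j\in\cJ}\frac{r_jr_j^\top}{\sigma_j\lo b_j}
+\frac1{s^2}\sum_{\text{complete blocks }I}\dot a_I\dot a_I^\top .
\end{equation}
For a cascade, or an initial portion of its trials, $g$ and $X$ denote the sums over all chains. Both $z_j$ and the positive semidefinite increment of $X$ at a trial are known before its outcome.

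\paragraph{One epoch.}
A \emph{batch} consists of $NL^6$ fresh rounds, each seeded with an independent uniform member of the current list. An epoch refines the current rule in three steps.
\begin{enumerate}
\item Put $V_0=2^{-L}I$ and $\Lambda_i=2^{7L-i}$ for $0\le i\le 7L$. The $i$th \emph{truncation} of a cascade is its longest initial portion with $\tr(V_{i'}^{-1}X)\le\Lambda_{i'}$ for all $i'\le i$. Let $g^{(i)}$ and $X^{(i)}$ be given by \eqref{eq:gX} on this portion. For $i=0,\dots,7L$ in turn, let $V_{i+1}$ be $V_i$ plus the average of $NX^{(i)}/\Lambda_i$ over a batch. Put $V=V_{7L+1}$.
\item Let $G(\nu)=V_0\nu+N\sum_ig^{(i)}(\nu)/\Lambda_i$. Starting from $\nu=0$, perform $L^{12}$ updates
\[
\nu\leftarrow\nu-L^{-5}V^{-1}\bar G(\nu),
\]
where $\bar G$ is the average of $G$ over a new batch each time. Do this $\kappa$ times independently to obtain $\hat\nu_1,\dots,\hat\nu_\kappa$.
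\item For a form $a$, take the interval of width $(\dot a^\top V^{-1}\dot a)^{1/2}$ centered at the median of $a(\hat\nu_1),\dots,a(\hat\nu_\kappa)$. Project its endpoints onto the old interval of $a$. The result is the new interval.
\end{enumerate}
Intervals are computed on demand from the stored matrices and vectors.

\paragraph{The simulator.}
A rule defines a simulated cascade, in which trial $j$ succeeds with probability $\tilde p_j$ and is charged a \emph{cost} $\psi_j$. For an anchored trial,
\[
\tilde p_j=\min\{1/2,\ \hi a_j/\lo b_j\},\qquad
\psi_j=2(\tilde p_j-\hat p_j)^2/\tilde p_j ,
\]
with $0/0=0$. For other trials, $\tilde p_j=1/2$ and $\psi_j=1$. Let $\phi$ be twice the total cost of the cascade, capped at $1$.

\medskip\noindent\textbf{Algorithm 1} (input $\cS,h,\delta$).
Repeat the following pass until the list is empty, but at most $\lfloor\log_2|\cS|\rfloor+1$ times.
\begin{enumerate}
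\item Start from the rule that assigns $[0,1]$ to every form, and run $4L^2$ epochs.
\item For each $S$ on the list, simulate $\lceil16\kappa/h^2\rceil$ cascades. If their average $\phi$ is at most $(3h/4)^2$, remove $S$ and let $\hat f(S)$ be their average number of positive nodes.
\end{enumerate}
Any set left at the end receives $\hat f(S)=0$.

\medskip\noindent\textbf{Algorithm 2} (input $K$ and $\epsilon\in(0,1/2]$). Start with $F=n$.
\begin{enumerate}
\item Set $S=\emptyset$, $h=\epsilon\sqrt{F/n}/(720K)$ and $\delta=\epsilon/(2n^3)$.
\item Repeat $K$ times: run Algorithm 1 on $\{S\cup\{v\}:v\notin S\}$ and replace $S$ by the member with the largest estimate.
\item If $\hat f(S)\ge F/8$ or $F<2$, seed $S$ in all later rounds. Otherwise halve $F$ and return to step 1.
\end{enumerate}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:eval}
Under Assumption~\ref{as:lin}, Algorithm 1 uses $O(L^{50}D\log^2(2|\cS|)/h^2)$ rounds and seeds only members of $\cS$. Its running time is polynomial in $n$, $|\cS|$, $1/h$ and $\log(1/\delta)$. With probability at least $1-\delta$,
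\[
\Bigl|\sqrt{\hat f(S)}-\sqrt{f(S)}\Bigr|\le6h\sqrt n\qquad\text{for all }S\in\cS .
\]
\end{theorem}

\noindent\emph{Proof sketch.}
The equation $\E g(\nu)=0$ is linear and holds at $\nu^*$. The vectors $z_j'$ give it a positive slope where denominators are known. The vectors $z_j''$ do so on the tail, through a telescoping identity that needs no knowledge of the denominators there. Linearity lets us bound the error in each fixed direction without a factor $\sqrt D$. Every $3L+1$ epochs, the head of a typical chain extends to denominators half as large. In the end the simulator certifies its own accuracy on at least half of the list. Appendix~\ref{app:eval} gives the full proof.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:lin}, Algorithm 2 commits after time polynomial in $n$ and $1/\epsilon$. For every $0<\alpha\le\alpha_K-\epsilon$,
\[
\sup_{T\ge1}R^\alpha(T)=O\Bigl(\frac{nDK^3}{\epsilon^2}\log^{52}\frac n\epsilon\Bigr).
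\]
In particular, $\epsilon=1/(6K)$ gives $\sup_TR^{1-1/e}(T)=\tO(nDK^5)$.
\end{theorem}

\begin{proof}
There are at most $n^2$ calls to Algorithm 1, so all succeed with probability at least $1-\epsilon/(2n)$. Suppose they do. We show that $f^*\le F$ throughout. This holds initially. While it holds, every estimate has error at most $\zeta=\epsilon F/(40K)$. By submodularity, a greedy step from $S$ to $S'$ satisfies
\[
f^*-f(S')\le(1-1/K)(f^*-f(S))+2\zeta .
\]
After $K$ steps, therefore, $f(S)\ge\alpha_Kf^*-\epsilon F/20$. If $F$ is then halved, we had $\alpha_Kf^*\le F/8+3K\zeta$, which implies $f^*\le F/2$. If the algorithm commits, then $f^*\ge F/10$, either because $f^*\ge F/8-\zeta$ or because $F<2$. So the committed set $\hat S$ has $f(\hat S)\ge(\alpha_K-\epsilon/2)f^*$. Allowing for failure, $\E f(\hat S)\ge(\alpha_K-\epsilon)f^*$.

Let $T_0$ be the number of rounds before commitment, and put $\Gamma=nDK^3\epsilon^{-2}\log^{52}(n/\epsilon)$. The guess $F$ takes $O(\Gamma/F)$ rounds. Hence $T_0=O(\Gamma/f^*)$ on success, and $T_0=O(\Gamma)$ always. It follows that $f^*\E T_0=O(\Gamma)$. For $\alpha=\alpha_K-\epsilon>1/8$,
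\[
\alpha R^\alpha(T)=T\bigl(\alpha f^*-\E f(\hat S)\bigr)+\E\sum_{t\le T}\bigl(f(\hat S)-f(S_t)\bigr)\le f^*\E T_0 .
\]
Smaller $\alpha$ follow by monotonicity. The running time follows from Theorem~\ref{thm:eval}, since $F\ge1$.
\end{proof}

\begin{proposition}\label{prop:exact}
Under Assumption~\ref{as:lin}, for every $T$ there is an algorithm with running time polynomial in $n^K$ and $T$ and with
\[
R^1(T)\le K\sqrt{Dnf^*T}\cdot\operatorname{polylog}(nT).
\]
\end{proposition}

\begin{proof}
Begin with all sets of size $K$. In phase $i=1,2,\dots$, run Algorithm 1 on the surviving sets with $h=2^{-i}$ and $\delta=1/(2T)$. Keep the sets whose value of $\hat f^{1/2}$ is within $12h\sqrt n$ of the largest. Phase $i$ has at least $4^i$ rounds, so $O(\log 2T)$ phases begin, and failures cost $O(f^*\log2T)$.

Absent failures, an optimal set always survives, and every set seeded in phase $i$ has $f^*-f(S)\le96\cdot2^{-i}\sqrt{nf^*}$. The phase has at most $\min\{T,\,4^i\tO(DK^2)\}\le2^i\tO(K\sqrt{DT})$ rounds within the horizon. Multiplying and summing over phases gives the bound.
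\end{proof}

\section{Limits of Learning in the Classical LT Model}\label{sec:lower}
\begin{theorem}\label{thm:lower}
Let $d>16K$ and $n\ge32Kd$. There is a graph on $n$ nodes with $d$-dimensional edge features on which every algorithm for the LT model satisfies the following, for an absolute constant $c>0$.
\begin{enumerate}
\item[(i)] For some $\theta^*$ and $T$, we have $R^\alpha(T)\ge c\,nd/K^5$ for all $\alpha\in[1/2,1]$.
\item[(ii)] For every $T$ there is a $\theta^*$ with $R^1(T)\ge c\,n\min\{T,\sqrt{dT/K^5}\}$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch.}
The graph is a sequence of layers in which each node copies a random node of the layer above, as in the Wright--Fisher model. One unknown layer contains an unusually influential node. A cascade quickly makes all nodes of a layer behave alike, and such a layer reveals nothing about its weights. A round is therefore informative about only $O(K^3)$ of the $d$ layers on average. Appendix~\ref{app:lower} gives the full proof.

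\section{Conclusion}
For a fixed seed budget, node-level feedback suffices to reach the ratio $1-1/e$ at a total cost of $\tO(nD)$, and this is optimal up to logarithms. Neither stability nor feature diversity is needed. Three questions remain. Our bounds do not match in $K$. When the autonomy factors are unknown, we do not know whether $d(d'+1)$ can be replaced by $d+d'$. Finally, a practical algorithm would need much smaller logarithmic factors.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Chen W, et al.\ (2011) Influence maximization in social networks when negative opinions may emerge and propagate. \emph{SDM}.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. \emph{ITCS}; arXiv:1408.5099.

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. \emph{STOC}.

Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. \emph{J.\ Comput.\ System Sci.} 68.

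Hoeffding W (1963) Probability inequalities for sums of bounded random variables. \emph{J.\ Amer.\ Statist.\ Assoc.} 58.

Jun KS, Jain L, Mason B, Nassif H (2021) Improved confidence bounds for the linear logistic model and applications to bandits. \emph{ICML}.

Kagan A, Levina E, Zhu J (2024) Flexible modeling of information diffusion on networks with statistical guarantees. arXiv:2411.09100.

Kempe D, Kleinberg J, Tardos \'E (2003) Maximizing the spread of influence through a social network. \emph{KDD}.

Li S, Kong F, Tang K, Li Q, Chen W (2020) Online influence maximization under linear threshold model. \emph{NeurIPS}; arXiv:2011.06378.

Negahban S, Oh S, Shah D (2017) Rank centrality: Ranking from pairwise comparisons. \emph{Oper.\ Res.} 65.

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. \emph{Math.\ Programming} 14.

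Nie G, Agarwal M, Umrawal AK, Aggarwal V, Quinn CJ (2022) An explore-then-commit algorithm for submodular maximization under full-bandit feedback. \emph{UAI}.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. \emph{Found.\ Comput.\ Math.} 12.

Wen Z, Kveton B, Valko M, Vaswani S (2017) Online influence maximization under independent cascade model with semi-bandit feedback. \emph{NeurIPS}.

Yang S, Wang S, Truong VA (2019) Online learning and optimization under a new linear-threshold model with negative influence. arXiv:1911.03276.

Zhang J, Zhang W, Gu Q (2023) Optimal horizon-free reward-free exploration for linear mixture MDPs. arXiv:2303.10165.

Zhang Z, Chen W, Sun X, Zhang J (2022) Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077, corrected version.

Zhou J, Gaillard P, Rahier T, Arbel J (2024) Logarithmic regret for unconstrained submodular maximization stochastic bandit. arXiv:2410.08578.
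\par\endgroup

\appendix
\section*{Online Appendix}
\section{Proof of Theorem~\ref{thm:eval}}\label{app:eval}
The letter $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ so large that $L$ exceeds any constant required below. We also take it so large that each of the finitely many monomials in $n,L,1/h,1/\delta$ that occur is at most $2^{L/4}$. This applies to $D$, to $N$, and to the number of trials in a cascade, which is at most $2n^2(L+1)$. The gradients $\dot a_j$ and $\dot b_j$ have norm at most $\sqrt{3n}$. We write $\|\lambda\|_X^2=\lambda^\top X\lambda$.

We use three facts about chains.
\begin{itemize}
\item[(F1)] If $b_j^*\ge2^{1-L}$, then $p_j\le1/2$. Indeed, the last form of a group has value at most $2^{-L}$, and every other form equals the sum of the later forms of its group.
\item[(F2)] We have $\sum_{j\le m}p_j\le1+\ln(1/b_m^*)$, because $b_m^*=\prod_{j<m}(1-p_j)$.
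\item[(F3)] A cascade has a trial with $b_j^*\le x$ with probability at most $nx$. Indeed, for each node, the process that equals $1/b_j^*$ before activation and $0$ afterwards is a nonnegative supermartingale started at $1$.
\end{itemize}

Call a cascade \emph{regular} for a rule if the rule covers all its forms $a_j,b_j$, and all $b_j^*\ge2^{-22L}$. Each of its chains then has $\sum_jp_j\le CL$. Put $s_j=b_j^*$ on the head and $s_j=s$ on the tail, so that $b_j^*\le s_j$ in a regular cascade. The slope of $g$ is
\[
M=\sum_jz_j(\dot a_j-Y_j\dot b_j)^\top .
\]
Let $\tilde M$ be $M$ with each $Y_j$ replaced by $p_j$. Let $M^\circ$ be $M$ with this replacement made only in the terms containing $z_j'$. On any truncation of a cascade, these three matrices have the same mean and $\E g(\nu^*)=0$.

\subsection{Inequalities for a Single Chain}
\begin{lemma}\label{lem:chain}
For any initial part of a chain of a regular cascade, and all $\lambda,\mu\in\R^D$:
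\begin{enumerate}
\item[(a)] $|\dot b_j^\top\lambda|\le C\sqrt L\,s_j\|\lambda\|_X$ for every trial $j$;
\item[(b)] $\sum_jp_js_j^2(z_j^\top\lambda)^2\le C\|\lambda\|_X^2$;
\item[(c)] $|\mu^\top\tilde M\lambda|\le C\|\mu\|_X\|\lambda\|_X$;
\item[(d)] $\lambda^\top M^\circ\lambda\ge\frac14L^{-4}\|\lambda\|_X^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the part have $m$ trials. Write $A_j,B_j,R_j,A_I$ for the inner products of $\lambda$ with $\dot a_j,\dot b_j,r_j,\dot a_I$. Thus $B_1=0$ and $B_{j+1}=B_j-A_j$, which also defines $B_{m+1}$. Write $\|\lambda\|_X^2=Q_1+Q_2$ according to the two sums in \eqref{eq:gX}. For $j\in\cJ$, coverage and anchoring give $a_j^*\le\sigma_j$, $\lo b_j\le b_j^*\le s_j\le8\lo b_j$, and
\begin{equation}\label{eq:mis}
0\le p_j-\hat p_j\le\frac{\omega(a_j)+\eta a_j^*}{b_j^*}\le\frac{2\eta\sigma_j}{b_j^*}.
\end{equation}

(a) The definition of the head gives $\sum_{j\le m_0}\sigma_j/\lo b_j\le CL$. By \eqref{eq:mis}, $\sum_{j\le m_0}(p_j-\hat p_j)\le CL^{-6}$. With (F1), this shows that $\prod(1-\hat p_j)\le2\prod(1-p_j)$ over any segment of the head. On the head, $B_{j+1}=(1-\hat p_j)B_j-R_j$. Solving this recursion and using Cauchy--Schwarz gives, for $j\le m_0+1$,
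\begin{equation}\label{eq:head}
|B_j|\le2\sum_{i<j}|R_i|\frac{b_j^*}{b_{i+1}^*}
\le4b_j^*\sum_{i<j}\frac{|R_i|}{\lo b_i}\le Cb_j^*\sqrt{LQ_1}.
\end{equation}
An initial segment of a block is a disjoint union of at most $L$ complete blocks. The sum of $A_j$ over it is therefore at most $s\sqrt{LQ_2}$ in absolute value. The whole tail lies in one block of level $L-1$. Together with \eqref{eq:head}, this proves (a). It also gives
\begin{equation}\label{eq:u}
|u_j^\top\lambda|\le CL^{5/2}s\|\lambda\|_X .
\end{equation}

(b) For $j\in\cJ$ we have $p_js_j^2(z_j'^\top\lambda)^2\le64R_j^2/(\sigma_j\lo b_j)$. By \eqref{eq:u}, the vectors $z_j''$ contribute at most $CL^{-3}\|\lambda\|_X^2\sum_jp_j$.

(c) By \eqref{eq:mis}, the bound $p_j-\hat p_j\le p_j$, and (a),
\begin{equation}\label{eq:err}
\sum_{j\in\cJ}\frac{(p_j-\hat p_j)^2B_j^2}{\sigma_j\lo b_j}
\le C\eta\sum_{j\in\cJ}\frac{p_jB_j^2}{s_j^2}\le CL^{-5}\|\lambda\|_X^2 .
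\end{equation}
Since $A_j-p_jB_j=R_j-(p_j-\hat p_j)B_j$, Cauchy--Schwarz bounds the $z'$ terms as required.

For the $z''$ terms, (a) and \eqref{eq:u} give $\sum_jp_j|u_j^\top\mu||B_j|\le CL^4s^2\|\mu\|_X\|\lambda\|_X$. It remains to prove the same bound for $|\sum_j(u_j^\top\mu)A_j|$. Let $Q(\lambda)=\sum_IA_I^2$, summed over all blocks of all levels, complete or not. At most $L$ blocks are incomplete, so
\[
s^2Q_2\le Q(\lambda)\le(1+L^2)s^2Q_2 .
\]
Each pair $i<j$ in a level-$\ell$ block lies in $I'\times I''$ for exactly one pair of sibling blocks $I',I''$ of level below $\ell$. Summing over these sibling pairs,
\[
\Bigl|\sum_j(u_{j,\ell}^\top\mu)A_j\Bigr|
=\Bigl|\sum_j(\dot a_j^\top\mu)A_j+2\sum_{I',I''}(\dot a_{I'}^\top\mu)A_{I''}\Bigr|
\le3\sqrt{Q(\mu)Q(\lambda)}\le CL^2s^2\|\mu\|_X\|\lambda\|_X .
\]
Finally, $2\dot b_j-\dot a_j=2\dot b_{m_0+1}-u_{j,L-1}$ on the tail, and
$|\dot b_{m_0+1}^\top\mu|\,|\sum_{j>m_0}A_j|\le CLs^2\|\mu\|_X\|\lambda\|_X$.
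Substituting in the definition of $u_j$ proves (c).

(d) By \eqref{eq:err}, the $z'$ terms contribute at least $Q_1/2-CL^{-5}(Q_1+Q_2)$. This suffices if the tail is empty. Otherwise, $\sum_{j\in I}(u_{j,\ell}^\top\lambda)A_j=A_I^2$ for every level-$\ell$ block $I$. Also $u_{m,\ell}^\top\lambda=2A_I-A_m$ for the last such block, so $|u_{m,\ell}^\top\lambda|\le3\sqrt{Q(\lambda)}$. Since only $Y_m$ can be nonzero,
\[
\sum_{j>m_0}\sum_\ell(u_{j,\ell}^\top\lambda)(A_j-Y_jB_j)
\ge Q(\lambda)-3LY_m|B_m|\sqrt{Q(\lambda)}
\ge\tfrac12Q(\lambda)-\tfrac92L^2Y_mB_m^2 .
\]
The other part of $u_j$ telescopes:
\[
-\sum_{j>m_0}(B_j+B_{j+1})(A_j-Y_jB_j)
=B_{m+1}^2-B_{m_0+1}^2+Y_m(B_m^2+B_mB_{m+1})
\ge\tfrac34Y_mB_m^2-B_{m_0+1}^2 .
\]
Multiply the second inequality by $6L^2$ and add it to the first. The terms in $Y_m$ cancel. By \eqref{eq:head}, the $z''$ terms thus contribute at least $\frac12L^{-4}Q_2-CL^{-1}Q_1$. Adding the two contributions proves (d) for large $L$.
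\end{proof}

\subsection{Analysis of One Epoch}
We use the following consequence of the matrix Chernoff bound (Tropp 2012, Theorem~1.1). If independent positive semidefinite $D\times D$ matrices satisfy $Z_i\preceq\tau I$ and $\E\sum_iZ_i=I$, then for $0<x<1$ the event $\|\sum_iZ_i-I\|>x$ has probability at most $2De^{-x^2/(3\tau)}$.

\begin{lemma}\label{lem:epoch}
Suppose that a fresh cascade, seeded uniformly from the current list, is regular for the current rule with probability at least $1-2^{-20L}$. With probability at least $1-2^{-L}$ over step 1 of the epoch, the following hold conditionally on that step:
\begin{enumerate}
\item[(a)] a fresh cascade satisfies $\E\min\{1,\tr(V^{-1}X)\}\le CLD/N$;
\item[(b)] each output $\hat\nu$ of step 2 satisfies $\E(\hat\nu-\nu^*)(\hat\nu-\nu^*)^\top\preceq V^{-1}/100$.
\end{enumerate}
\end{lemma}

\begin{proof}
On every cascade, regular or not, the denominators used satisfy $\sigma_j\ge2^{-2L}$ and $\lo b_j,s\ge2^{1-L}$. Hence $\tr X\le2^{6L}$ and $\sum_j\|z_j\|\le2^{4.5L}$.

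(a) We have $X^{(i)}\preceq\Lambda_iV_i$. Given $V_0,\dots,V_i$, the matrix $V_{i+1}$ is a sum of $NL^6$ independent copies of $(V_i+NX^{(i)}/\Lambda_i)/(NL^6)$, each at most $2L^{-6}V_i$. By the matrix Chernoff bound, with probability at least $1-2^{-L}$, every $V_{i+1}$ is within a factor $1\pm L^{-2}$ of $V_i+N\E X^{(i)}/\Lambda_i$. On this event,
\[
\tfrac12\Sigma\preceq V\preceq2\Sigma
\quad\text{for}\quad\Sigma=V_0+N\sum_i\frac{\E X^{(i)}}{\Lambda_i},
\qquad
\E\tr(V_{i+1}^{-1}X^{(i)})\le\frac{2D\Lambda_i}{N}.
\]
Truncation $0$ is the whole cascade. Truncations $i$ and $i+1$ differ only if $\tr(V_{i+1}^{-1}X^{(i)})>\Lambda_i/2$, which has probability at most $4D/N$. Since $\Lambda_{7L}=1$, part (a) follows.

(b) We have $\E G(\nu)=H(\nu-\nu^*)+V_0\nu^*$, where $H=V_0+N\sum_i\E M^{(i)}/\Lambda_i$ and $M^{(i)}$ is the slope of $g^{(i)}$. In each expectation for a single truncation below, irregular cascades contribute at most $2^{-9L}$ for unit vectors. This follows from the crude bounds above and $V^{-1}\preceq2^LI$. These contributions are absorbed by $V_0$. Sum Lemma~\ref{lem:chain}(c,d) over chains and truncations, using Cauchy--Schwarz for (c). This gives
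\begin{equation}\label{eq:H}
\lambda^\top H\lambda\ge\tfrac18L^{-4}\|\lambda\|_V^2,\qquad
|\mu^\top H\lambda|\le C\|\mu\|_V\|\lambda\|_V .
\end{equation}

Next we bound the noise. The martingale differences $a_j^*-Y_jb_j^*$ have conditional variance at most $p_jb_j^{*2}$. Put $e_i=\mu^\top\E X^{(i)}\mu+2^{-9L}\|\mu\|^2$. Lemma~\ref{lem:chain}(b) gives $\E(\mu^\top g^{(i)}(\nu^*))^2\le Ce_i$. Moreover, $M^{(i)}-\tilde M^{(i)}$ is a sum of martingale differences and $X^{(i)}\preceq\Lambda_iV$. So Lemma~\ref{lem:chain}(a,b,c) gives
\[
\E\|M^{(i)\top}\mu\|_{V^{-1}}^2
\le2\E\|\tilde M^{(i)\top}\mu\|_{V^{-1}}^2
+2\E\sum_jp_j(z_j^\top\mu)^2\|\dot b_j\|_{V^{-1}}^2
\le CL\Lambda_ie_i ,
\]
where the sum runs over the trials of truncation $i$. Let $\nu$ be the current iterate, $\xi=V^{1/2}(\nu-\nu^*)$ and $\rho=\|\E\xi\xi^\top\|$. The iterate is independent of the next batch, so $\E(\mu^\top g^{(i)}(\nu))^2\le C(1+\rho)L\Lambda_ie_i$. Therefore
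\begin{equation}\label{eq:var}
\E\operatorname{Var}\bigl(\mu^\top G(\nu)\mid\nu\bigr)
\le(7L+1)N^2\sum_i\frac{C(1+\rho)Le_i}{\Lambda_i}
\le CL^2N(1+\rho)\|\mu\|_V^2 .
\end{equation}

An update multiplies $\xi$ by $I-L^{-5}V^{-1/2}HV^{-1/2}$ and adds a fixed vector and a conditionally centered noise. By \eqref{eq:H}, the squared norm of the matrix is at most $1-L^{-9}/4+CL^{-10}\le(1-L^{-10})^2$. The fixed vector has squared norm at most $\|\nu^*\|_{V_0}^2\le2n2^{-L}$. By \eqref{eq:var}, the noise has variance at most $CL^{-14}(1+\rho)$ in any unit direction. Using $((1-x)y+z)^2\le(1-x)y^2+z^2/x$ with $x=L^{-10}$, we get
\[
\rho_{\rm new}\le(1-L^{-10}/2)\rho+CL^{-14}.
\]
Initially $\rho\le2n\|V\|\le2^{7L}$. After $L^{12}$ updates, $\rho\le1/100$.
\end{proof}

\subsection{Analysis of One Pass}
Let $\E_S$ and $\tilde\E_S$ denote expectation over a real and a simulated cascade from $S$. Costs are defined on both kinds of cascade by the final rule of the pass.

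\begin{lemma}\label{lem:pass}
With probability at least $1-8L^22^{-L}$, the final rule has two properties:
\begin{enumerate}
\item[(a)] for every $S$ on the list, a real cascade from $S$ is regular with probability at least $1-2^{-20L}$;
\item[(b)] at least half of the sets on the list satisfy $\E_S\phi\le h^2/50$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coverage.}
We argue by induction over epochs. The initial rule covers every form of a real cascade. Suppose that the conclusions of Lemma~\ref{lem:epoch} hold in an epoch. By Chebyshev's inequality, for a fixed form $a$, the event $|a(\hat\nu)-a^*|>\frac12\|\dot a\|_{V^{-1}}$ has probability at most $1/25$. The median therefore errs by this much with probability at most $2^\kappa5^{-\kappa}\le2^{-\kappa}$.

A fresh cascade is independent of the estimates and has at most $2^L$ forms. Apply Markov's inequality and a union bound over the list. With probability at least $1-|\cS|2^{23L-\kappa}\ge1-2^{-L}$, every $S$ has probability at most $2^{-22L}$ of producing a form whose median errs. Projection preserves coverage when both intervals contain the true value. Adding over the epochs so far and using (F3), the probability of an irregular cascade stays below $(4L^2+n)2^{-22L}\le2^{-20L}$. Thus Lemma~\ref{lem:epoch} applies to the next epoch, and (a) follows.

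\emph{Shrinking widths.}
For a fresh cascade, let $\gamma$ be the largest value of $\tr(V^{-1}X)$ over the $4L^2$ epochs. With a uniform seed set, Lemma~\ref{lem:epoch}(a) gives
\begin{equation}\label{eq:gam}
\E\min\{1,\gamma\}\le CL^3D/N .
\end{equation}
Fix a cascade that is regular for the final rule and has $\gamma\le L^{-25}$ and all $b_j^*\ge2^{2-L}$. The intervals are nested, so this cascade is regular for all earlier rules. For the same reason, its anchored trials stay anchored and its heads never shrink.

Consider one epoch, and write $\omega'$ for the new widths. Let $\gamma_v$ be the contribution of the chain of $v$ to $\tr(V^{-1}X)$, so $\sum_v\gamma_v\le\gamma$. On this chain, Lemma~\ref{lem:chain}(a) gives
\begin{equation}\label{eq:wb}
\omega'(b_j)^2\le\|\dot b_j\|_{V^{-1}}^2\le CL\gamma_vs_j^2 .
\end{equation}
For $j\in\cJ$ we have $\dot a_j=r_j+\hat p_j\dot b_j$ and $\hat p_j^2\le p_j\sigma_j/b_j^*$. Hence
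\begin{equation}\label{eq:wa}
\sum_{j\in\cJ}\frac{\omega'(a_j)^2}{\sigma_jb_j^*}
\le2\gamma_v+CL\gamma_v\sum_jp_j\le CL^2\gamma_v .
\end{equation}
Put $c_j=a_j^*+2^{-2L}$, so that $\sigma_j\le(c_j+\omega(a_j))/\eta$. For a fixed set of trials of the cascade, define
\[
\Psi=\sum_j\frac{\omega(a_j)^2}{(c_j+\omega(a_j))\,b_j^*}\le2^{2L}.
\]
For $c>0$ and $x,y\ge0$ we have
\[
\frac{y^2}{c+y}\le\frac{x^2}{2(c+x)}+\frac{2y^2}{c+x}.
\]
To see this, bound the left side by $y^2/c$ if $x\le c$, and by $y\le x/4+y^2/x$ if $x>c$. So if each of the chosen trials lies in the set $\cJ$ of its chain, then \eqref{eq:wa} gives $\Psi_{\rm new}\le\Psi/2+CL^9\gamma$. After $3L$ consecutive epochs of this kind,
\begin{equation}\label{eq:Psi}
\Psi\le2^{-L}+CL^9\gamma\le CL^{-16}.
\end{equation}

\emph{Growing heads.}
Fix a chain, and let $j_\ell$ be the number of its trials with $b_j^*>2^{-\ell}$. Then $j_0=0$ and $j_L=m$. We claim that once $m_0\ge j_\ell$, another $3L+1$ epochs ensure $m_0\ge j_{\ell+1}$.

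Suppose not. Throughout these epochs $j_\ell\le m_0<j_{\ell+1}$, so (F1) gives $s\le3b_{m_0+1}^*\le3\cdot2^{-\ell}$. Hence $b_j^*\ge s/6$ for all $j\le j_{\ell+1}$. By \eqref{eq:wb}, the first epoch makes $\omega(b_j)\le CL^{-12}b_j^*$ for these trials. In the next $3L$ epochs they are therefore anchored with $\lo b_j\ge s/8$, and so they lie in $\cJ$. Thus \eqref{eq:Psi} holds for them. By Cauchy--Schwarz, $\Omega=\sum_{j\le j_{\ell+1}}\omega(a_j)/b_j^*$ satisfies $\Omega^2\le\Psi(CL+\Omega)$. So $\Omega\le CL^{-15/2}\le\eta/2$, and all these trials belong to the head. This contradiction proves the claim.

After $L(3L+1)$ epochs every tail is therefore empty, and at least $3L$ epochs remain. For the final rule, \eqref{eq:Psi} then holds for the set of all trials, and \eqref{eq:wb} holds with $s_j=b_j^*$.

\emph{Costs.}
We have $\hat p_j\le p_j\le\tilde p_j\le\hi a_j/\lo b_j$, and $(x-\hat p_j)^2/x$ increases for $x\ge\hat p_j$. Also $\hi a_j\ge(a_j^*+\omega(a_j))/2$ and
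\[
\frac{\hi a_j}{\lo b_j}-\hat p_j=\frac{\omega(a_j)}{\lo b_j}+\frac{\lo a_j\,\omega(b_j)}{\lo b_j\hi b_j}.
\]
Consequently
\[
\psi_j\le C\,\frac{\omega(a_j)^2}{(a_j^*+\omega(a_j))\,b_j^*}+C\,\frac{p_j\,\omega(b_j)^2}{b_j^{*2}} .
\]
Since $x^2/(a_j^*+x)\le2x^2/(c_j+x)+2^{-2L}$ for $x\ge0$, the total cost is at most $CL^9\gamma+2^{-L/2}$. On the cascades we excluded, use $\phi\le1$. By (a), (F3) and \eqref{eq:gam}, the average of $\E_S\phi$ over the list is at most $CL^{28}D/N+C2^{-L/2}\le h^2/100$. Markov's inequality gives (b).
\end{proof}

\subsection{Certifying the Simulator}
\begin{lemma}\label{lem:cert}
Suppose a real cascade from $S$ is regular with probability at least $1-2^{-20L}$. Let $Z$ be the final fraction of positive nodes.
\begin{enumerate}
\item[(a)] If $\E_S\phi\le h^2/50$, then $\tilde\E_S\phi\le h^2/4$.
\item[(b)] If $\tilde\E_S\phi\le h^2$, then $|(\E_SZ)^{1/2}-(\tilde\E_SZ)^{1/2}|\le5h$.
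\end{enumerate}
\end{lemma}

\begin{proof}
Stop either process just before the first trial that has an uncovered form or would raise the total cost above $1/2$. Let $\mathcal B$ be the event that such a stop occurs. Let $\phi_0=1$ if the cost condition triggers the stop. Otherwise let $\phi_0$ be twice the cost of the trials performed. Then
\[
\phi_0\le\phi\le\phi_1:=\max\{\phi_0,\mathbf 1_{\mathcal B}\},\qquad
\E_S\phi_1\le\E_S\phi_0+2^{-20L}.
\]
Every trial performed in a real cascade is anchored and covered, so $\hat p_j\le p_j\le\tilde p_j\le1/2$. The relative entropy between the two Bernoulli laws is then at most $(p_j-\tilde p_j)^2/(\tilde p_j(1-\tilde p_j))\le\psi_j$. Let $P$ and $\tilde P$ be the real and simulated laws of the stopped history. The chain rule gives
\[
\KL:=\KL(P\|\tilde P)\le\tfrac12\E_S\phi_0 .
\]
For any $[0,1]$-valued function $\chi$ of the stopped history, the triangle inequality gives
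\begin{equation}\label{eq:hel}
\bigl|(\E_S\chi)^{1/2}-(\tilde\E_S\chi)^{1/2}\bigr|\le\|P^{1/2}-\tilde P^{1/2}\|_2\le\sqrt{\KL}.
\end{equation}
Taking $\chi=\phi_1$ proves (a).

For (b), the variational formula for relative entropy gives
\[
\E_S\phi_0\le\KL+\ln\tilde\E_Se^{\phi_0}\le\tfrac12\E_S\phi_0+(e-1)h^2 .
\]
So $\E_S\phi_0\le4h^2$, $\KL\le2h^2$ and $P(\mathcal B)\le4h^2+2^{-20L}$. Now $Z\mathbf 1_{\mathcal B^c}\le Z\le Z\mathbf 1_{\mathcal B^c}+\mathbf 1_{\mathcal B}$. Applying \eqref{eq:hel} to $Z\mathbf 1_{\mathcal B^c}$ and to $\mathbf 1_{\mathcal B}$ bounds the required difference by $2\sqrt{\KL}+\sqrt{P(\mathcal B)}\le5h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Let $\bar\chi$ be the average of $k$ independent copies of a $[0,1]$-valued variable $\chi$. The relative-entropy bound of Hoeffding (1963, Theorem~1) implies that $|\sqrt{\bar\chi}-\sqrt{\E\chi}|>x$ has probability at most $2e^{-kx^2}$. So, with probability at least $1-2^{-L}$, the simulations of a pass estimate every $(\tilde\E_S\phi)^{1/2}$ and $(\tilde\E_SZ)^{1/2}$ to within $h/4$.

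Suppose that this event and the event of Lemma~\ref{lem:pass} both hold. By Lemma~\ref{lem:cert}(a), at least half of the list is removed. Each removed set has $\tilde\E_S\phi\le h^2$, so Lemma~\ref{lem:cert}(b) gives the stated accuracy. The permitted number of passes therefore empties the list. There are at most $n+1$ passes, so the total failure probability is at most $(n+1)(8L^2+1)2^{-L}\le\delta$.

Each pass uses $4L^2(7L+1+\kappa L^{12})NL^6$ rounds, which gives the bound on rounds. Every cascade has polynomially many trials and every interval takes polynomial time to compute. This gives the running time.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{The network.}
Put $W=8K$, $J=d-1$ and $m=\lfloor n/W\rfloor-J$. Then $m\ge3d$ and $Km\ge3n/32$. Take layers $0,\dots,J$, where layer $j$ has nodes $(j,1),\dots,(j,W)$. Each node of layer $j\ge1$ points to every node of layer $j-1$. Each node of layer $0$ points to $m-1$ leaves of its own. The remaining nodes are isolated.

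Let $e_0,\dots,e_J$ be the standard basis of $\R^d$. Edges to leaves have feature $e_0$. For $j\ge1$, the edges leaving $(j,i)$ have feature
\[
(1-1/m)\bigl(e_0/W+(\mathbf 1\{i=1\}-1/W)\,e_j\bigr).
\]
Fix $0<\Delta\le1/2$. Instance $0$ has $\theta^*=e_0$, and instance $j\ge1$ has $\theta^*=e_0+\Delta e_j$. The weights are nonnegative, and those entering a node of layers $0,\dots,J-1$ sum to $1-1/m$.

\emph{Spreads.}
We use the live-edge description of LT (Kempe et al.\ 2003). Each node independently selects at most one in-neighbor, with probabilities equal to the weights. A non-seed becomes active one step after the neighbor it selected.

In an acyclic graph this gives $f(\{u\})=1+\sum_vw(u,v)f(\{v\})$. By induction, the singleton spreads in each layer sum to $Wm$. In instance $j$, the node $(j,1)$ has spread $m+(m-1)(W-1)\Delta$. The other nodes of layer $j$ have spread $m-(m-1)\Delta$, and all remaining nodes have spread at most $m$. Spreads are subadditive, and they are additive within a layer. Hence
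\begin{equation}\label{eq:gap}
f^*\ge Km+7K(m-1)\Delta,\qquad f(S)\le Km\ \text{ whenever }(j,1)\notin S .
\end{equation}

\emph{Information.}
Fix a seed set. The activation times, with $\infty$ for inactive nodes, form a Markov chain from layer $J$ down to the leaves. Instances $0$ and $j$ differ only in the transition from layer $j$ to layer $j-1$. Call a layer \emph{mixed} if its activation times are not all equal. If layer $j$ is not mixed, the two transitions coincide. Otherwise their relative entropy is at most $2W^2\Delta^2$, because the selection of each of the $W$ nodes has $\chi^2$-divergence at most $2W\Delta^2$.

In instance $0$, let each node pick a uniform node of the layer above and then lose that edge with probability $1/m$. A layer $j$ with no seeded layer $j'\ge j$ is not mixed. Otherwise take the nearest such $j'$. Follow the picks upward from two nodes of layer $j$. The two paths merge with probability $1/W$ in each step. If they merge within $j'-j$ steps and lose no edge before merging, the two nodes have equal activation times. So their times differ with probability at most $(1-1/W)^{j'-j}+2W/m$. Sum this over layers and over the $W-1$ pairs containing the first node of a layer. The expected number of mixed layers among $1,\dots,J$ is at most
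\[
W(KW+2WJ/m)\le W^3 .
\]

Let $P_j$ be the law of $(S_1,\dots,S_T)$ in instance $j$. These choices depend on $T-1$ cascades, so the chain rule gives $\sum_{j\ge1}\KL(P_0\|P_j)\le2W^5\Delta^2(T-1)$. Let $x_j$ be the expected fraction of rounds in which $(j,1)$ is seeded in instance $j$. By Pinsker's and Jensen's inequalities,
\[
\frac1J\sum_{j\ge1}x_j\le\frac KJ+\sqrt{\frac{W^5\Delta^2(T-1)}{J}}\le\frac18
\qquad\text{if }\ \Delta^2(T-1)\le\frac{J}{256W^5}.
\]
Under this condition, \eqref{eq:gap} shows that some instance has expected average reward at most $\frac78Km+\frac18f^*$.

\emph{Conclusion.}
For (i), take $\Delta=1/2$ and $T=1+\lfloor J/(64W^5)\rfloor$. Then $f^*\ge3Km$, so the expected average reward is at most $5f^*/12$. For $\alpha\ge1/2$ this gives $R^\alpha(T)\ge Tf^*/6\ge c\,nd/K^5$.

For (ii), take $\Delta=\min\{1/2,\sqrt{J/(256W^5T)}\}$. Then
\[
R^1(T)\ge\tfrac78T\cdot7K(m-1)\Delta\ge c\,n\min\{T,\sqrt{dT/K^5}\}.
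\]
This proves both statements.\qed

\end{document}
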